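# A Two-Chord Proof of the Connectedness Theorem for the Breiman–Cutler Algorithm

Claude

*Autonomous unpublished manuscript*

We give an elementary proof that the vertices removed in one step of the Breiman–Cutler global optimization algorithm form a connected graph. In every dimension, the proof reduces to the fact that two chords of a convex polygon meet when their endpoints alternate. It applies to any compact polytope and any finite family of bounding functions with a common quadratic term, and needs no general position assumption. The same two preliminary lemmas also give the other three theorems on which the algorithm rests.

## 1. Introduction

Let $X\subset\mathbb R^m$ be a nonempty compact polytope, and let

$$h_i(x)=s_i+t_i'x+K\|x\|^2,\qquad i=1,\dots,n+1. \tag{1}$$

The envelope $B=\min(h_1,\dots,h_n)$ divides $X$ into polytopes, called *territories*, according to which function is smallest. A vertex $v$ of a territory is *dead* if $h_{n+1}(v)<B(v)$. The central geometric result of Breiman and Cutler [6, Theorem 3.3] says that any two dead vertices are joined by a path of edges passing only through dead vertices. Because of it, the envelope can be updated by a local search.

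Our proof rests on one observation. Call every point of $X$ dead or alive by the same test. Within a territory both kinds of points form convex sets. So if two boundary points of a convex polygon in a territory are dead, one of the two boundary arcs between them is entirely dead: otherwise an alive chord would cross a dead one.

Section 2 reviews earlier work and gives an example in the plane. Section 3 proves all four theorems of [6], with the same numbering and without the Linear Independence Assumption made there. Only Theorem 3.1 needs a condition on the sign of $K$. Section 4 compares the proof with the known ones. We do not treat the rules in [6] for updating adjacency lists, which do use that assumption.

## 2. Background

### 2.1 Earlier Work

Piyavskii [10] maximizes a function $f$ by repeatedly evaluating it at the highest point of an upper envelope. Breiman and Cutler build the envelope from bounds

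$$f(x)\le h_i(x)=f(x_i)+\nabla f(x_i)'(x-x_i)+K\|x-x_i\|^2,$$

which have the form (1). Their update resembles that of Bowyer [5] for Dirichlet tessellations. Baritompa and Cutler [3] improved the bounds, and Blanquero and Carrizosa [4] identified the method as a form of outer approximation. The rule that new vertices lie on cut edges goes back to the double description method [9]; see also Chen, Hansen and Jaumard [7].

The connectedness proof in [6] follows the segment between two dead vertices through successive territories. In each territory it invokes, without proof, the *halfspace property*: the vertices of a polytope that lie in a halfspace induce a connected graph. This property is itself the case $n=1$ of the theorem.

The shortest earlier route we know is to regard the territories as a power diagram and lift them to the upper boundary of a polyhedron in $\mathbb R^{m+1}$ (Aurenhammer [1]). The halfspace property is then needed only once. It is proved by following improving edges, as in the usual proof of Balinski's theorem [2], [12, Chapter 3]. Pohoata and Zakharov [11, proof of Proposition 4.1] prove a dual form, for simplicial polytopes, by central projection.

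We keep the index sets and the initial segment from [6]. Lemmas 3.1 and 3.2 below are textbook arguments, included for completeness. Moving a path from a cell to its boundary is a standard device in topology; see [8] for the Morse theory of functions that are linear on each cell. Our contribution is to carry out this step with two chords and a single extremal choice, which we have not found in earlier proofs.

### 2.2 Two-dimensional Illustration

Let $X$ be the unit square, let $n=1$, and suppose that $h_1-h_2$ equals $\tfrac12+\xi-\eta$ at the point $(\xi,\eta)$. The corners $u=(0,0)$ and $w=(1,1)$ are dead but not adjacent. The corner $p=(0,1)$ is alive.

The diagonal $uw$ is dead. If a point $q$ on the side of it opposite to $p$ were alive, then the whole segment $pq$ would be alive, including the point where it crosses $uw$. Hence the boundary arc from $u$ through $(1,0)$ to $w$ is dead. In higher dimensions we make the same argument in a plane section of a territory.

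## 3. The General Argument

### 3.1 Definitions and Notation

Write $X=\{x:a_j'x\le b_j,\ j=1,\dots,r\}$. Fix $n\ge1$ and functions (1) with arbitrary coefficients. For $i\le n$, the $i$th territory is

$$C_i=\{x\in X:h_i(x)=B(x)\}.$$

The territories cover $X$. The *slacks* of $C_i$ are the affine functions $b_j-a_j'y$, with index $-j$, and $h_k(y)-h_i(y)$, with index $k\in\{1,\dots,n\}$. Thus $C_i$ is the set on which all its slacks are nonnegative.

**Definition 3.1 (index set, flat).** *For $x\in X$ put*

$$I(x)=\{-j:a_j'x=b_j\}\cup\{k\in\{1,\dots,n\}:h_k(x)=B(x)\}.$$

*The flat $L(x)$ consists of all $y\in\mathbb R^m$ such that $a_j'y=b_j$ for each negative index $-j\in I(x)$, and the values $h_k(y)$ agree for all positive indices $k\in I(x)$.*

For any territory containing $x$, the set $I(x)$ lists the slacks that vanish at $x$, and $L(x)$ is their common zero set.

**Definition 3.2 (vertex, boundary vertex, adjacent).** *A point $v\in X$ is a vertex if $L(v)=\{v\}$; it is then a vertex of each territory containing it. It is a boundary vertex if the equations with negative indices already determine it. Two distinct vertices are adjacent if they lie in a common territory and the slacks of that territory vanishing at both define a line.*

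These are the definitions of [6], with ranks expressed as dimensions. The set $V$ of vertices is finite, since a vertex is determined by its index set. We record three immediate facts.

(a) If $y\in X$ is close enough to $x$, then $I(y)\subseteq I(x)$, because strict inequalities persist.

(b) If $x\in C_i$ and $I(y)\supseteq I(x)$, then $y\in C_i\cap L(x)$.

(c) If $L(x)$ is a line, then two distinct vertices whose index sets contain $I(x)$ are adjacent. Indeed, they share a territory with $x$, and the slacks vanishing at both define a flat that lies in $L(x)$ and contains two points.

**Lemma 3.1 (slices).** *Let $x\in C_i$, and let $M$ be a line or a plane with $x\in M\subseteq L(x)$. Then $S=C_i\cap M$ is a segment or a convex polygon, with $x$ in its interior relative to $M$. The index set of a point of $S$ equals $I(x)$ if the point is interior, and strictly contains $I(x)$ if it is on the boundary.*

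*Proof.* The set $S$ is compact and is defined by finitely many linear inequalities. The slacks indexed by $I(x)$ vanish throughout $M$. A point of $S$ at which all other slacks are positive, such as $x$, is interior. Conversely, an affine function that is nonnegative on $S$ and zero at an interior point vanishes on $M$, and hence at $x$. ∎

**Lemma 3.2 (reaching a vertex).** *Let $g:X\to\mathbb R$ be convex on each territory. For every $x\in X$ there is a vertex $v$ with $I(v)\supseteq I(x)$ and $g(v)\ge g(x)$.*

*Proof.* Among the points $v\in X$ satisfying these two conditions, take one with the most indices. If it is not a vertex, apply Lemma 3.1 to a line through $v$ in $L(v)$. Both endpoints of the slice have strictly larger index sets, and at one of them $g$ is at least $g(v)$. This contradicts the choice of $v$. ∎

### 3.2 Locating the Next Evaluation

The first theorem reduces the maximization of the envelope to a finite search.

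**Theorem 3.1.** *If $K\ge0$, the maximum of $B$ on $X$ is attained at a vertex. If $K>0$, every local maximizer, and so every global maximizer, is a vertex.*

*Proof.* The first statement is Lemma 3.2 with $g=B$. By Lemma 3.1, a point that is not a vertex is interior to a segment contained in a territory. When $K>0$, $B$ is strictly convex on this segment, so the point is not a local maximizer. ∎

The condition $K>0$ is implicit in [6]. It is needed for the second statement, since $B$ may be constant when $K=0$.

### 3.3 Updating the Vertices

The effect of the new bound is measured by

$$\delta=B-h_{n+1}=\min_{i\le n}(h_i-h_{n+1}).$$

This function is concave on $X$ and affine on each territory.

**Definition 3.3 (dead, alive).** *A point $x\in X$ is dead if $\delta(x)>0$, and alive otherwise.*

So the dead points form a convex set, and so do the alive points of any one territory.

We mark objects at stage $n+1$ by a superscript $+$. The new territory is $C^+=\{x\in X:\delta(x)\ge0\}$. For $x\in C_i$, Definition 3.1 gives

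$$
L^+(x)=\begin{cases}
L(x)&\text{if }\delta(x)<0,\\
\{y\in L(x):h_i(y)=h_{n+1}(y)\}&\text{if }\delta(x)=0,\\
\{y:a_j'y=b_j\text{ for all negative indices }-j\in I(x)\}&\text{if }\delta(x)>0.
\end{cases}\tag{2}
$$

**Theorem 3.2 (the new vertex set).** *The set $V^+$ is the union of the set of alive members of $V$ and the set of vertices of $C^+$.*

*Proof.* At an alive point $L^+(x)\subseteq L(x)$, so alive vertices remain vertices. The members of $V^+$ in $C^+$ are exactly the vertices of $C^+$. Any other member has $\delta<0$, and by (2) is an alive member of $V$. ∎

We now come to the main theorem. Its proof is independent of Theorems 3.1 and 3.2.

**Theorem 3.3 (connectedness).** *Any two dead vertices are joined by a sequence of dead vertices in which consecutive terms are adjacent.*

*Proof.* Suppose not. Color one component of the graph of dead vertices red, and all other dead vertices blue. Give each dead point $x$ the color of every dead vertex $v$ with $I(v)\supseteq I(x)$. By Lemma 3.2 with $g=\delta$, every dead point receives at least one color. By (a), each color occupies a relatively open subset of the dead points. Since an interval is connected,

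$$\text{every dead path from a red vertex to a blue vertex contains a point of both colors.}\tag{3}$$

The segment from a red vertex to a blue vertex is dead, so points of both colors exist. Take such a point $x$ with the most indices, say $x\in C_i$. Let $u$ be a red vertex and $w$ a blue vertex whose index sets contain $I(x)$. They lie in $C_i\cap L(x)$ by (b). They are distinct and not adjacent, so $\dim L(x)\ge2$ by (c).

Slice $C_i$ with a plane in $L(x)$ containing $x$, $u$ and $w$. Since $x$ is not a vertex, neither $I(u)$ nor $I(w)$ equals $I(x)$. By Lemma 3.1, $u$ and $w$ lie on the boundary of the resulting polygon, and they divide it into two arcs. If each arc contained an alive point, the chord between those points would be alive and would meet the dead chord $uw$. Hence one arc is entirely dead.

By (3), this arc contains a point of both colors. By Lemma 3.1, that point has more indices than $x$, a contradiction. ∎

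In the algorithm, $x_{n+1}$ is a vertex maximizing $B$. Either $f(x_{n+1})=B(x_{n+1})$, and the maximum of $f$ has been found, or $x_{n+1}$ is dead. In the second case, Theorem 3.3 shows that a search from $x_{n+1}$ which stops at alive vertices reaches every dead vertex. It remains to identify the vertices that replace them.

**Theorem 3.4 (vertices of the new territory).** *A point $x\in X$ is a vertex of $C^+$ if and only if at least one of the following holds.*

*(i) $x$ is a dead boundary vertex.*

*(ii) $\delta(x)=0$ and $x=\alpha u+(1-\alpha)w$, where $0\le\alpha<1$ and $u,w\in V$ are adjacent, with $u$ dead and $w$ alive.*

*(iii) $\delta(x)=0$ and $x\in V$.*

*Proof.* If $\delta(x)<0$, then $x\notin C^+$ and none of the conditions holds. If $\delta(x)>0$, the assertion is the last line of (2). So let $\delta(x)=0$ and $x\in C_i$. If $x\in V$, then $L^+(x)=\{x\}$ and (iii) holds. Assume therefore that $x\notin V$. By (2), $x$ is a vertex of $C^+$ exactly when $L(x)$ is a line on which $h_i-h_{n+1}$ is not constant.

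Suppose this is so, and let $u,w$ be the endpoints of the slice $C_i\cap L(x)$. By Lemma 3.1, at each endpoint some slack vanishes that is positive at $x$. Hence both are vertices, and they are adjacent by (c). On this segment $\delta$ is affine, nonconstant, and zero at the interior point $x$. So one endpoint is dead and the other is alive, which gives (ii).

Conversely, suppose (ii) holds. Then $\alpha>0$, since $x\notin V$. Choose $C_i$ to contain $u$ and $w$. A slack of $C_i$ vanishes at $x$ exactly when it vanishes at both $u$ and $w$, so $L(x)$ is the line through them. On this line $h_i-h_{n+1}$ is zero at $x$ and positive at $u$, so it is not constant. ∎

**Corollary.** *In case (ii),*

$$\alpha=\frac{\delta(w)}{\delta(w)-\delta(u)}.$$

*Proof.* Since $\delta$ is affine on the segment, $0=\alpha\delta(u)+(1-\alpha)\delta(w)$. ∎

The Linear Independence Assumption of [6] requires that, at every stage, no point of a territory satisfy more than $m$ of its constraints with equality (not counting $h_i=h_i$). This excludes case (iii), since such a vertex would stay in its old territory and gain a further equality. Under that assumption, Theorem 3.4 and its corollary are therefore exactly the statements in [6].

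Case (iii) can occur in a run of the algorithm. Take $f=0$ on the unit square, with $K=1$ and $x_1=(0,0)$. Then $x_2=(1,1)$, and $\delta$ vanishes at the other two corners.

## 4. Comparison with Other Proofs

The proof in [6] assumes the halfspace property, so the comparison should be with arguments that include a proof of it. The lifting argument has three ingredients.

1. The vertices and edges of the territories are identified with the vertices and bounded edges of an unbounded polyhedron in one higher dimension.
2. Every vertex that does not maximize a linear function is shown to have an improving edge. In general this is obtained from vertex figures, from the generation of a cone by its extreme rays, or from the simplex method with a rule against cycling.
3. The improving paths may end at different optimal vertices. One must either perturb the function or show that the graph of the optimal face is connected.

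The dual argument of [11], to be used here, would need lifting and polarity in addition to its central projection and the connectedness of the adjacency graph of a subdivision.

The proof of Theorem 3.3 uses none of these. Apart from the two short lemmas, which also give Theorems 3.1 and 3.4, it needs only the connectedness of an interval and the crossing of two chords of a polygon. The halfspace property, for open halfspaces, follows as the case $n=1$.

Under the Linear Independence Assumption, ingredient 2 reduces to a single pivot computation and the lifting proof is also short. In that case our saving is in the constructions required rather than in length. Without the assumption, the lifting proof needs a further argument at degenerate vertices, while the proof given here is unchanged.
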